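# Technical Note: A Short Proof of the Conditional Expectation Formula for Quantile Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Fu (2015) state that if a simulation output is almost surely differentiable in a parameter, and its distribution function $F$ is locally $C^1$ with positive density, then the conditional mean of the sample derivative given the output is $-\partial_2F/\partial_1F$. With only these hypotheses, which are those of their manuscript, the statement is false. We show in a few lines that, under these hypotheses, the formula holds on an interval exactly when infinitesimal perturbation analysis (IPA) is unbiased for the output clipped to each compact subinterval. The usual Lipschitz bound with an integrable constant therefore suffices. Without that bound, the formula holds at almost every parameter value if the paths are everywhere differentiable and the derivative is jointly integrable in the outcome and the parameter.

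*Key words:* quantile sensitivity, infinitesimal perturbation analysis, conditional expectation, counterexample

## 1. Introduction

IPA estimators of quantile sensitivities rest on one fact: under suitable conditions, the derivative of a quantile is the mean of the sample derivative given that the output equals the quantile. For linear portfolios, Gouriéroux, Laurent and Scaillet (2000) derived this from a joint density, and Tasche (2001) from a conditional density. Hoderlein and Mammen (2007) obtained a version for nonseparable econometric models. Hong (2009) proved it for simulation outputs, assuming a pathwise Lipschitz bound and a continuous conditional mean. Pesenti, Millossovich and Tsanakas (2024) derived sensitivity formulas for outputs with jumps. Jiang and Fu (2015, Theorem 1) stated the underlying identity without either of Hong's two assumptions, and argued it by inverse transform. All references to their paper below are to the submitted manuscript; we have not compared it with the journal version.

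This note gives a short proof of that identity. **The theorem cannot be proved exactly as stated:** Proposition 1 is a counterexample with infinitely differentiable paths and distribution function. Theorem 1 keeps the original hypotheses, gives a necessary and sufficient condition for the conclusion, and verifies the condition under an integrable Lipschitz bound. Its proof clips the output to an interval and differentiates once. Theorem 2 recovers the conclusion at almost every parameter value, for everywhere differentiable paths with a jointly integrable derivative.

The idea of differentiating the mean of a function of the output is not new. As we recall it, Hong's proof applies this idea to a one-sided truncation and then interchanges derivatives in the level and the parameter. With smooth test functions, it is the standard derivation of the continuity equation; see Ambrosio, Gigli and Savaré (2008, Chap. 8) and, recently, Ranganath and Singhal (2026, Appendix D.6). Jankowiak and Obermeyer (2018) connect that equation to pathwise gradients. Our simplification is the choice of function. The derivative of a two-sided clip is the indicator of an interval, so one differentiation produces the defining property of the conditional expectation. No mixed partial derivative, integration by parts, or approximation by smooth functions is needed. Continuity of the conditional mean becomes a conclusion.

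## 2. Conditional Mean of the IPA Estimator

Let $Y_t=h(X(t);t)$ be real random variables on a common probability space, with $t$ in an open interval $\Theta$. Write $F(y;t)=\Pr\{Y_t\le y\}$, and $D_t=dY_t/dt$ where this derivative exists. At the parameter value $\theta$ of interest, put $Y=Y_\theta$ and $D=D_\theta$. The notation $\mathbb E[V;A]$ means $\mathbb E[V\mathbf 1_A]$. We use assumption A1 of Jiang and Fu, with the neighborhood named explicitly.

**A1.** $F$ is continuously differentiable and $\partial_1F>0$ on $I\times J$, where $I\subset\mathbb R$ and $J\subset\Theta$ are open intervals and $\theta\in J$.

The identity in question is

$$
\mathbb E[D\mid Y=y]=\psi(y),\qquad\text{where}\quad \psi(y)=-\frac{\partial_2F(y;\theta)}{\partial_1F(y;\theta)}. \tag{1}
$$

Since $\{Y=y\}$ is a null event, (1) asserts that $\psi$ is a version of the conditional mean. Precisely, (1) *holds on $I$* if, for all $a<b$ in $I$, the variable $D\mathbf 1\{a<Y<b\}$ is integrable and

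$$
\mathbb E[D;\,a<Y<b]=\mathbb E[\psi(Y);\,a<Y<b]. \tag{2}
$$

This is the usual definition localized to $I$, because a finite signed measure on an open interval is determined by its values on open subintervals.

For $a<b$, define the clipping function

$$
c(x)=\min\{\max\{x,a\},b\}=b-\int_a^b\mathbf 1\{x\le y\}\,dy. \tag{3}
$$

**Theorem 1.** *Suppose that A1 holds and that $t\mapsto Y_t$ is differentiable at $\theta$ with probability one (w.p.1).*

*(i) Identity (1) holds on $I$ if and only if IPA is unbiased for every clipped output. That is, for all $a<b$ in $I$, the expectation on the left below exists and*

$$
\mathbb E\Big[\frac{d}{d\theta}c(Y_\theta)\Big]=\frac{d}{d\theta}\mathbb E[c(Y_\theta)]. \tag{4}
$$

*(ii) In particular, (1) holds on $I$ if there is an integrable random variable $K$ such that, for each $t$ near $\theta$,*

$$
|Y_t-Y_\theta|\le K|t-\theta|\quad\text{w.p.1}. \tag{5}
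$$

*Proof:* By A1, $Y$ has no atom at $a$ or $b$, so the chain rule gives

$$
\frac{d}{d\theta}c(Y_\theta)=D\,\mathbf 1\{a<Y<b\}\quad\text{w.p.1}. \tag{6}
$$

Taking expectations in (3) gives $\mathbb E[c(Y_t)]=b-\int_a^bF(y;t)\,dy$. Since $\partial_2F$ is continuous and $Y$ has density $\partial_1F(\cdot;\theta)$ on $I$,

$$
\frac{d}{d\theta}\mathbb E[c(Y_\theta)]=-\int_a^b\partial_2F(y;\theta)\,dy=\mathbb E[\psi(Y);\,a<Y<b]. \tag{7}
$$

Thus (4) and (2) are the same equation, which proves (i). Under (5), the difference quotients of $c(Y_t)$ at $\theta$ are bounded in absolute value by $K$, because $c$ is 1-Lipschitz. Dominated convergence gives (4), which proves (ii). □

The statement at a single level and the quantile formula follow at once.

**Corollary 1.** *Suppose that A1 holds and that (1) holds on $I$. Then, for every $y\in I$,*

$$
\lim_{\varepsilon\downarrow0}\mathbb E\big[D\,\big|\,|Y-y|<\varepsilon\big]=\psi(y).
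$$

*If the $\alpha$-quantile $q_\alpha(\theta)$ of $Y_\theta$ lies in $I$, then $q_\alpha'(\theta)=\psi(q_\alpha(\theta))=\mathbb E[D\mid Y=q_\alpha(\theta)]$.*

*Proof:* Take $(a,b)=(y-\varepsilon,y+\varepsilon)$ in (2), divide by $\Pr\{a<Y<b\}>0$, and use the continuity of $\psi$. For the second claim, apply the implicit function theorem to $F(q;t)=\alpha$. Its local solution is the quantile, because $F(\cdot;t)$ is nondecreasing on $\mathbb R$ and strictly increasing on $I$. □

**Example 1.** The four examples of Jiang and Fu are $\theta e^X$ with $X$ normal, $\theta X$ with $X$ exponential, $\theta X_1+X_2$ with normal inputs, and the call payoff $(\theta e^X-\kappa)^+$ with $X$ normal. They satisfy (5) with $K=e^X$, $X$, $|X_1|$ and $e^X$, respectively. Theorem 1(ii) covers each of them wherever A1 holds.

**Remark 1.** No moment of $Y_t$ is required. By Vitali's convergence theorem, (5) can also be weakened to uniform integrability of the clipped quotients $(c(Y_t)-c(Y_\theta))/(t-\theta)$ for $t\ne\theta$ near $\theta$, for each $a<b$ in $I$.

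## 3. Failure and Validity Without a Lipschitz Bound

We now drop (5). We first show that the identity can then fail at a given parameter value. We next show that, for everywhere differentiable paths with a jointly integrable derivative, such values form a null set.

### 3.1. A Fixed Parameter Value

Let $Z$ be standard normal, with distribution function $\Phi$ and density $\varphi$. Let $W$ be uniform on $(-\frac12,\frac12)$ and independent of $Z$. Choose a nondecreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Discarding the null event $\{W=0\}$, set

$$
Y_t=Z+S\Big(\frac{t-W}{W^2}\Big),\qquad t\in\Theta=\big(-\tfrac14,\tfrac14\big). \tag{8}
$$

The second term rises from $0$ to $1$ between $t=W$ and $t=W+W^2$. The following proposition is proved in the Appendix.

**Proposition 1.** *In model (8), every path is $C^\infty$, the function $F$ is $C^\infty$ on $\mathbb R\times\Theta$, and $\partial_1F>0$ everywhere. At $\theta=0$, however, $D=0$ w.p.1, while*

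$$
\psi(y)=\frac{2\,[\Phi(y)-\Phi(y-1)]}{\varphi(y)+\varphi(y-1)}>0\qquad\text{for every }y\in\mathbb R.
$$

*Hence A1 and almost sure differentiability do not imply (1).*

**Remark 2.** The gap in the argument of Jiang and Fu is the first equality of their Equation (9). It replaces the derivative of $Y_t$ by that of $F^{-1}(U;t)$, with $U$ uniform. These variables have the same law for each $t$, but a sample derivative depends on the joint law across values of $t$.

In model (8), their batched and unbatched IPA estimators vanish at $\theta=0$, although $q_\alpha'(0)=\psi(q_\alpha(0))>0$. Their Lemma 2 and Theorem 2 therefore need an additional hypothesis as well.

### 3.2. Almost Every Parameter Value

We use the following classical fact (Rudin 1987, Theorem 7.21). If a real function is differentiable at every point of a compact interval and its derivative is Lebesgue integrable, then it is an indefinite integral of that derivative. In particular, it is absolutely continuous.

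**Theorem 2.** *Suppose that A1 holds, that w.p.1 the path $t\mapsto Y_t$ is differentiable at every point of $J$, and that $\int_J\mathbb E|D_t|\,dt<\infty$. Then, for Lebesgue-almost every $\theta\in J$, identity (1) holds on $I$.*

*Proof:* Discard the null set of paths that are not differentiable. Then $Y_t(\omega)$ is continuous in $t$, so it and $D_t(\omega)$ are jointly measurable. By Tonelli's theorem, $\int_J|D_t|\,dt<\infty$ w.p.1. Hence $Y_t$, and with it $c(Y_t)$, is w.p.1 absolutely continuous on compact subintervals of $J$.

Fix $a<b$ in $I$. By A1, the set of $(t,\omega)$ with $Y_t(\omega)\in\{a,b\}$ has product measure zero, and (6) applies outside this set. Fubini's theorem gives, for $u<v$ in $J$,

$$
\mathbb E[c(Y_v)]-\mathbb E[c(Y_u)]=\int_u^v\mathbb E[D_t;\,a<Y_t<b]\,dt.
$$

Differentiating in $v$ and using (7) yields (2) for almost every $\theta$. Outside a single null set of parameter values, therefore, $\mathbb E|D_\theta|<\infty$ and (2) holds for all rational $a<b$ in $I$. Dominated convergence, along rational intervals increasing to $(a,b)$, extends (2) to all $a<b$ in $I$. □

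In model (8), the paths are nondecreasing and rise by at most $1$, so $\int_\Theta\mathbb E|D_t|\,dt\le1$. Thus "almost every" cannot be replaced by "every" in Theorem 2. The next two examples show that neither of its hypotheses on the paths can be dropped.

**Example 2.** With $Z$, $W$ and $\Theta$ as in (8), let $Y_t=Z+\mathbf 1\{W<t\}$. At each fixed $\theta$, the path is differentiable w.p.1, with $D=0$. The distribution function
$$F(y;t)=(\tfrac12-t)\Phi(y)+(\tfrac12+t)\Phi(y-1)$$
satisfies A1 and has $\partial_2F<0$, so (1) fails at every $\theta$. This is the familiar bias of IPA at jumps.

**Example 3.** Let $Y_t=Z_1\cos(Ct)+Z_2\sin(Ct)$, where $Z_1,Z_2$ are standard normal, $C$ is Cauchy, and all three are independent. The paths are smooth and $F(y;t)=\Phi(y)$. By rotation invariance, $D_t=CZ_t'$, where $Z_t'$ is standard normal and $Y_t$, $Z_t'$, $C$ are independent. The positive and negative parts of $D_t$ both have infinite conditional mean given $Y_t$. The left side of (1) is thus undefined at every $\theta$.

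## 4. Conclusion

Under A1 and almost sure differentiability, the conditional expectation formula is equivalent to unbiasedness of IPA for clipped outputs. These two hypotheses alone do not guarantee it. With an integrable Lipschitz bound, it follows from one application of dominated convergence. For everywhere differentiable paths with a jointly integrable derivative, it holds at almost every parameter value, and exceptional values can occur.

## Appendix. Proof of Proposition 1

Put $A_t=(t-W)/W^2$. The paths are smooth because $A_t$ is affine in $t$. Since $|A_0|=1/|W|>2$, we have $S'(A_0)=0$, and so $D_0=0$.

Fix $v\in[0,1]$ and $t\in\Theta$. The map $w\mapsto w+vw^2$ is strictly increasing on $(-\frac12,\frac12)$, and it takes the value $t$ at

$$
r(t,v)=\frac{2t}{1+\sqrt{1+4vt}}\in\big(-\tfrac12,\tfrac12\big).
$$

Therefore $\Pr\{A_t>v\}=\Pr\{W+vW^2<t\}=\frac12+r(t,v)$. By the fundamental theorem of calculus,

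$$
\Phi(y-S(A_t))=\Phi(y)-\int_0^1\varphi(y-S(v))\,S'(v)\,\mathbf 1\{A_t>v\}\,dv.
$$

Taking expectations gives

$$
F(y;t)=\Phi(y)-\int_0^1\varphi(y-S(v))\,S'(v)\,\big(\tfrac12+r(t,v)\big)\,dv.
$$

This function is $C^\infty$ on $\mathbb R\times\Theta$, because $1+4vt\ge1-4|t|>0$.

The density $\partial_1F(y;t)=\mathbb E[\varphi(y-S(A_t))]$ is positive. Since $S(A_0)$ equals $0$ or $1$ with probability $\frac12$ each,

$$
\partial_1F(y;0)=\tfrac12\,[\varphi(y)+\varphi(y-1)].
$$

Finally, $\partial_tr(0,v)=1$, so

$$
-\partial_2F(y;0)=\int_0^1\varphi(y-S(v))\,S'(v)\,dv=\Phi(y)-\Phi(y-1).
$$

Dividing gives the stated formula for $\psi$. □
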